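\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\Ppoly}{\mathrm{P}/\mathit{poly}}
\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\poly}{\mathit{poly}}

\title{How Much Can a Shallow Model Predict?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fortnow treats a trained neural net as a $\Ppoly$ next-bit predictor and uses cryptography to show that it sees complexity as randomness. He asks whether the shallow models used in practice can come close to the best loss in $\Ppoly$.

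We prove, with no assumptions, that transformers whose width is small compared to their context cannot. For every $L$ we give an explicit distribution on $n$ bits with entropy at most $n^{1-\delta}$, where $\delta=1/(17L^2)$. A transformer with $L+1$ layers and polylogarithmic width matches the entropy. Every transformer with $L$ layers and width $n^\delta$ has loss at least $n-n^{1-\delta}$, nearly the loss of flipping coins. It follows that every nonincreasing curve in $[0,1]$ describes loss per bit as a function of depth for some source.

For constant-depth models of arbitrary polynomial size we show, assuming one-way functions, that an even larger gap occurs exactly when $\PT\not\subseteq\TC$.
\end{abstract}

\section{Introduction}

\begin{quote}
Any one who considers arithmetical methods of producing random digits is, of course, in a state of sin.

\hfill -- John von Neumann~\cite{vN}
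\end{quote}

A language model is trained to minimize its loss, the number of bits it needs to describe its data. Whatever it cannot predict it must pay for, whether or not that part of the data is truly random. Lance Fortnow~\cite{Fortnow} builds an account of machine learning on this observation. He shows that no $\Ppoly$ predictor saves a noticeable number of bits on the output of a cryptographic pseudorandom generator.

A transformer does far less for each token than a general circuit. Fortnow closes by asking whether a class of shallow models can approach the best loss of $\Ppoly$, and whether such a class tells us anything that $\Ppoly$ misses. We answer both questions.

Our main theorem makes complexity look like randomness to a transformer without any cryptography. Fix $L$ and let $\delta=1/(17L^2)$. We construct a distribution $D$ on $\{0,1\}^n$ with three properties.
\begin{itemize}
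\item The entropy of $D$ is at most $n^{1-\delta}$. Each bit is a coin flip or follows from the earlier bits by a decision tree of depth $\log n$.
\item A transformer with $L+1$ layers and width $O(\log^3 n)$ has loss at most $\Ent(D)+1/n$.
\item Every transformer with $L$ layers and width $n^\delta$ has loss at least $n-n^{1-\delta}$.
\end{itemize}
Width is the number of bits a layer keeps for each token. The lower bound allows real weights, exact softmax, and arbitrary position embeddings and feed-forward maps. It even allows help from an all-powerful assistant who reads slightly behind the model. So one layer can separate predicting almost everything from predicting almost nothing.

In Section~\ref{sourcesec} we build $D$ from lookup tables that are refreshed at different rates. In Section~\ref{mainsec} we prove the lower bound.

In Section~\ref{conseqsec} we take up Fortnow's second question. Loss can depend on depth in any monotone way. Unpredictability and pseudorandomness, which coincide in $\Ppoly$, come apart for transformers. The value of reasoning depends on when it happens.

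In Section~\ref{tcsec} we allow any polynomial size and consider $\TC$. Here any gap in loss would separate $\TC$ from $\PT$. We show that, given one-way functions, this worst-case separation also suffices for a nearly total gap. The proof is in the appendix.

\section{Previous Work}

\subsection{How Our Result Differs from Transformer Lower Bounds}

Clayton Sanford, Daniel Hsu and Matus Telgarsky~\cite{SHT}, and Binghui Peng, Srini Narayanan and Christos Papadimitriou~\cite{PNP}, proved lower bounds for one layer. The closest work to ours is by Lijie Chen, Binghui Peng and Hongxun Wu~\cite{CPW}. They show that a decoder with $L$ layers and width $n^{2^{-4L}}$ fails on some instance of a function composition problem that $L+1$ layers can solve. Youlong Ding~\cite{Ding} gives average-case bounds for many layers of sparse attention.

These results concern one question at the end of a long prompt. A model that answers that question by a coin flip loses one bit out of $n$, so the results say almost nothing about loss. We need nearly every position to be both determined by the past and hard to predict. The hard bits must then share their randomness, and the model sees the correct answers to all the earlier questions.

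We take two ideas from Chen, Peng and Wu. Our answers come from a variant of their composition problem. Our proof, like theirs, grows a product set of inputs one layer at a time, and saves by counting only once the inputs that the last positions cannot yet tell apart. They find this set by an extremal argument. We obtain it by conditional resampling, which preserves the input distribution. The other new ingredient is the layout of the source, which keeps the earlier answers from spoiling the argument.

\subsection{How Our Result Differs from Pseudorandom Generators}

Fortnow's gap between loss and entropy rests on a cryptographic assumption, as do the related gaps of Marc Finzi and coauthors~\cite{Finzi}. Noam Nisan and Avi Wigderson's generator~\cite{NW} works unconditionally against $\mathrm{AC}^0$, which contains transformers with unique hard attention~\cite{HAF}. Softmax attention can count, so it escapes $\mathrm{AC}^0$.

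William Merrill and Ashish Sabharwal~\cite{MS} place log-precision transformers in $\TC$, against which no unconditional polynomial-time generator is known. Our source avoids this obstacle because it is only unpredictable. It is easy to distinguish from uniform (Proposition~\ref{recogprop}).

\subsection{Other Related Work}

Salil Vadhan and Colin Zheng~\cite{VZ}, Fortnow, and Noam Mazor, Andrew Morgan and Rafael Pass~\cite{MMP} relate efficient prediction to next-bit pseudoentropy and compression. Cutting the past into epochs of growing length goes back to Michael Fredman and Michael Saks~\cite{FS}. Alexander Kozachinskiy and coauthors~\cite{Koz} use VC dimension to handle one layer of real-valued softmax, and Lemma~\ref{patternlem} is in the same spirit.

Nir Bitansky and coauthors~\cite{BGJ} use garbling to turn worst-case hardness for parallel time into average-case hardness. The known way to garble general circuits in constant depth needs a shallow generator~\cite{AIK}. In the appendix we show that any generator will do for our purpose.

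\section{Preliminaries}

Logarithms are base 2 and $[m]=\{1,\dots,m\}$. See Cover and Thomas~\cite{CT} for the information theory.

\subsection{Information Theory}

We write $\Ent$ for entropy, $\mathrm{I}$ for mutual information, $\Delta$ for statistical distance and $U$ for the uniform distribution on the set at hand. Pinsker's inequality implies $\Delta(\pi,U)\le\sqrt{\KL(\pi\|U)}$.

A next-bit predictor defines a distribution $\mu$ on $\{0,1\}^n$. Its \emph{loss} on $D$ is
\[\Ex_{x\sim D}[\log 1/\mu(x)]=\Ent(D)+\KL(D\|\mu).\]
This is the sum over positions of $\Ex[\log 1/q]$, where $q$ is the probability the predictor gives to the bit that occurs there. By Jensen's inequality, for $\eta\ge0$,
\begin{equation}\label{jensen}
\Ex[q]\le\tfrac12+\eta\quad\text{implies}\quad\Ex[\log 1/q]\ge 1-\log(1+2\eta)\ge 1-3\eta.
\end{equation}

\subsection{Decoders}

\begin{definition}
A \emph{decoder} with $L$ layers and width $W$ gives each position $i$ states $h_i^0,\dots,h_i^L\in\{0,1\}^W$ as follows.
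\begin{enumerate}
\item The state $h_i^0$ is a function of $i$ and $x_i$.
\item Layer $\ell$ has a number of \emph{channels}. Each has its own real-valued functions $\alpha\ge0$ and $\phi$, and at position $i$ computes
\[
\frac{\sum_{t\le i}\alpha(i,t,h_i^{\ell-1},h_t^{\ell-1})\,\phi(i,t,h_i^{\ell-1},h_t^{\ell-1})}{\sum_{t\le i}\alpha(i,t,h_i^{\ell-1},h_t^{\ell-1})},
\]
where $\alpha>0$ when $t=i$. The result is rounded by a nondecreasing map with at most $2^p$ values, where the integer $p\ge1$ is the channel's precision. The precisions in a layer sum to at most $W$.
\item The state $h_i^\ell$ is a function of $i$, $\ell$, $h_i^{\ell-1}$ and the rounded values.
\item The prediction for $x_{i+1}$ is a function of $i$ and $h_i^L$. The prediction for $x_1$ is a constant.
\end{enumerate}
The decoder has an \emph{assistant at lag $T$} if $h_i^0$ may also depend on $x_1,\dots,x_{i-T}$.
\end{definition}

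All these functions are arbitrary and need not be efficient. A causal transformer with $H$ heads of dimension $d$ and $p$-bit activations is a decoder of width $Hdp$, the measure used in~\cite{CPW}.

Our upper bounds use only \emph{standard transformers}. These have dot-product softmax heads and no assistant, and their embeddings and feed-forward maps have circuits of size polylogarithmic in $n$.

\section{A Source with Many Time Scales}
\label{sourcesec}

Fix $L\ge1$ and a power of two $b\ge(4L)^4$. Let
\[K=b^{10},\qquad V=K^L,\qquad \lambda=\log V=10L\log b,\qquad N_j=K^jV^{j-1}.\]
Since $\log b\le\sqrt b$ and $\sqrt b\ge16L^2$, we have
\begin{equation}\label{logs}
16L^2\log b\le b.
\end{equation}
Fix integers $T$ and $n$ with $\lambda<T\le b^2$ and $n\ge b^{16L^2}$, and let $R=T-\lambda$.

\subsection{Tables, Rounds and Blocks}

A \emph{query} is a tuple $w=(w_1,\dots,w_L)\in[K]^L$, written with $\lambda$ bits. A \emph{table of level $j$} is a function $z_j$ on $[K]^j\times[V]^{j-1}$, so it has $N_j$ entries. The entries lie in $[V]$ if $j<L$ and in $\{0,1\}$ if $j=L$. A query and one table of each level determine
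\[v_j=z_j(w_1,\dots,w_j,v_1,\dots,v_{j-1})\qquad(j=1,\dots,L).\]
We call the bit $v_L$ the \emph{answer}.

The source interleaves $R$ \emph{streams}, which share their queries but have separate tables.
\begin{itemize}
\item A block of level 0, or \emph{round}, is a uniformly random query followed by $R$ answers, one for each stream. Its length is $B_0=T$.
\item A block of level $j\in[L]$ begins with $R$ uniformly random tables of level $j$, one for each stream. Let $F_j$ be their total length in bits. Then come $\lceil bF_j/B_{j-1}\rceil$ blocks of level $j-1$. Let $B_j$ be the length of the whole block.
\end{itemize}
The answer of stream $r$ in a round uses that round's query and the stream-$r$ tables of the $L$ blocks that contain the round.

The distribution $D=D(L,b,T,n)$ consists of $\lfloor n/B_L\rfloor$ blocks of level $L$, padded to length $n$ with uniform bits. The bits of the queries, tables and padding are independent, and we call them \emph{fresh}. The distribution is polynomial-time computable.

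We have $F_j\le RN_j\lambda\le b^3N_j$ and $bF_j\le B_j\le(b+1)F_j+B_{j-1}$. Induction gives $B_{j-1}\le N_j$ and
\begin{equation}\label{blocks}
B_j\le 2b^4N_j\qquad(j\in[L]).
\end{equation}
Since $N_L=b^{10L^2}$, it follows that $B_L\le b^{15L^2}\le n/b$.

\subsection{The Source Is Easy with One More Layer}

\begin{proposition}\label{upperprop}
The entropy of $D$ is at most $(\lambda/T+(L+1)/b)\,n$. Each answer is computed from earlier bits by a decision tree of depth at most $\log n$. A standard transformer with $L+1$ layers and width $O(\log^3n)$ has loss at most $\Ent(D)+1/n$.
\end{proposition}

\begin{proof}
The entropy is the number of fresh bits. Queries contribute at most $\lambda n/T$. The tables of each level contribute at most $n/b$, and so does the padding. Computing an answer reads $L\lambda+1\le\log n$ bits.

One head at position $i$ can fetch $x_t$ for any $t\le i$ named by its state. Each position uses the $\pm1$ binary expansion of its index as its key and its bit as its value. The head's query vector is $\lceil\log n\rceil$ times the expansion of $t$. Every other position gets at most $n^{-2}$ times the weight of $t$, so the output is within $1/n$ of $x_t$.

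Suppose $x_{i+1}$ is an answer. With $\lambda$ heads, the first layer fetches $w$, whose location depends only on $i$. Layer $j+1$ fetches $v_j$, whose location follows from $i,w,v_1,\dots,v_{j-1}$ by arithmetic on $O(\log n)$-bit integers. The number of heads, their dimension and the precision are all $O(\log n)$. The transformer gives probability $1-n^{-3}$ to each computed answer and $1/2$ to each fresh bit. The answers cost at most $1/n$ in total.
\end{proof}

\section{Depth as Randomness}
\label{mainsec}

\begin{theorem}\label{mainthm}
Let $D=D(L,b,T,n)$. Consider any decoder with at most $L$ layers and width at most $b$, possibly with an assistant at lag $T$. At every position, the expected probability it gives to the true bit is at most $1/2+2L/b$. Hence its loss on $D$ is at least
\[\left(1-\frac{6L}{b}\right)n.\]
The same holds when the sample of $D$ is preceded by any independent text of fixed length.
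\end{theorem}

The proof considers many possible histories at once. At stage $j$ we have a family of histories whose lookups cover table $j$ evenly. Yet all that the current round learns in $j$ layers, over the entire family, has a description much shorter than that table. So we can redraw the table many times without the round noticing. The new tables enlarge the family enough to cover table $j+1$. At stage $L$, the predictions are fixed while the answers remain nearly uniform.

Adding idle layers and unused bits, we assume exactly $L$ layers and width $b$.

\subsection{What Attention Can Carry}

\begin{lemma}\label{patternlem}
Fix a layer $\ell$ and positions $t<i$. Fix $G\ge1$ assignments of layer-$(\ell-1)$ states to positions $t+1,\dots,i$, all giving position $i$ the same state. Complete them with one common assignment to positions $1,\dots,t$. As the common assignment varies, the resulting $G$-tuple of states $h_i^\ell$ takes at most $(4G)^{2b}$ values.
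\end{lemma}

\begin{proof}
Consider a channel of precision $p$. Positions $1,\dots,t$ contribute the same real numbers $X$ and $Y$ to its numerator and denominator in all $G$ cases. In case $g$ the channel computes $(X+X_g)/(Y+Y_g)$, where $X_g$ and $Y_g>0$ are fixed.

Rounding is determined by three-way comparisons with fewer than $2^p$ thresholds $\theta$. So the $G$ rounded values are determined by the signs of the expressions $X+X_g-\theta(Y+Y_g)$. These define at most $m=G2^p$ lines in the $(X,Y)$-plane. The lines cut the plane into at most $2m^2+1\le(4G)^{2p}$ cells, edges and vertices, on each of which the signs are constant. Multiply over the channels.
\end{proof}

\subsection{Regions and Grids}

At a fresh position the expected probability of the true bit is exactly $1/2$. So fix an answer position, belonging to stream $r$. Let $w$ be the query of its round and $z_1,\dots,z_L$ the stream-$r$ tables that it uses. Fix all other fresh bits and any preceding text. It suffices to prove the bound for each such fixing. The \emph{input} $(w,z_1,\dots,z_L)$ remains uniform.

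Divide the positions before the answer into regions. Region 0 is the part in the current round. For $0<j<L$, region $j$ is the part of the current level-$j$ block that precedes the current level-$(j-1)$ block. Region $L$ is everything earlier. We use two facts.
\begin{enumerate}
\item[(F1)] The bits of region 0 depend only on $w$. The assistant's view from any position of region 0 does not depend on $w$.
\item[(F2)] For $j\ge1$, the bits and states in regions $j,\dots,L$ depend only on $z_j,\dots,z_L$.
\end{enumerate}
For (F1), the earlier answers in the round belong to other streams, whose tables are fixed. This is the reason for having streams. The assistant's view ends before the round begins, since a round has length $T$. For (F2), those regions end before $z_{j-1},\dots,z_1$ and $w$ are drawn, and the decoder is causal.

Let $M=b^2V$. For $j\in[L]$, a \emph{$j$-grid} consists of lists $Z_1,\dots,Z_{j-1}$ and single tables $z_j,\dots,z_L$. The list $Z_i$ has $M$ tables of level $i$, with repeats allowed. A \emph{point} is a tuple $(w,a_1,\dots,a_{j-1})\in[K]^L\times[M]^{j-1}$. It specifies the input
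\[(w,\,Z_1[a_1],\dots,Z_{j-1}[a_{j-1}],\,z_j,\dots,z_L).\]
There are $G_j=VM^{j-1}$ points. By~\eqref{logs}, $\log(4G_j)\le L\log M\le b$.

The \emph{address} of a point is $(w,v_1,\dots,v_{j-1})\in[K]^L\times[V]^{j-1}$. Let $\nu$ be the distribution of the address of a uniform point. It depends only on the lists.

\begin{definition}
A random $j$-grid is \emph{good} if the following hold.
\begin{enumerate}
\item[(i)] An independent uniform point specifies a uniformly distributed input.
\item[(ii)] If $j\ge2$, then with probability one the states of region 0 in layers $0,\dots,j-1$ do not depend on the coordinate $a_{j-1}$ of the point.
\item[(iii)] $\Ex[\Delta(\nu,U)]\le2(j-1)/b$.
\end{enumerate}
\end{definition}

The \emph{record} $\tau$ of a $j$-grid lists the states of region 0 in layers $0,\dots,j$ at every point. Let
\[C=(Z_1,\dots,Z_{j-1},z_{j+1},\dots,z_L,\tau).\]
For $s$ in the domain of $z_j$, let $\pi_s$ be the conditional distribution of $z_j(s)$ given $C$.

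\subsection{The Record Says Little about the Table}

\begin{lemma}\label{leaklem}
For a good random $j$-grid and an independent uniform index $s$, we have $\Ex[\Delta(\pi_s,U)]\le1/b$.
\end{lemma}

\begin{proof}
We first describe the lists and the record with at most $N_j/b^2$ bits. Since $N_{i+1}=KVN_i$ and $M/(KV)=b^2/K$,
\[S:=\sum_{i=1}^{j-1}M^{j-i}N_i\le\frac{2b^2N_j}{K}.\]

For each position of region 0, divide the points into classes. If $j=1$, classify a point by the bit it puts at that position. If $j\ge2$, classify it by all its coordinates except $a_{j-1}$. The classes do not depend on the grid. There are at most $2N_j/K$ of them, since $N_1=K$ and, for $j\ge2$, $G_{j-1}\le M^{j-1}\le N_j/K$. The states of the position in layers $0,\dots,j-1$ are constant on each class, by (F1) when $j=1$ and by (ii) otherwise.

The description has four parts.
\begin{enumerate}
\item The lists. These take $\sum_{i<j}MN_i\lambda\le bS$ bits.
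\item The layer-$(j-1)$ states of regions $1,\dots,j-1$ at all points. By (F2), region $i$ depends on the point only through $a_i,\dots,a_{j-1}$. By~\eqref{blocks}, this takes at most $\sum_{i<j}M^{j-i}\cdot2b^4N_i\cdot b=2b^5S$ bits.
\item The states of region 0 in layers $0,\dots,j-1$. These take $jb\le b^2$ bits for each position and class.
\item The states of region 0 in layer $j$. Fix a position and a class. By (F2), the states in regions $j,\dots,L$ are common to all points. The layer-$(j-1)$ states of all later positions are given by parts 2 and 3. By Lemma~\ref{patternlem}, the new states at all points of the class can be named together with $2b\log(4G_j)\le2b^2$ bits.
\end{enumerate}
Region 0 has at most $b^2$ positions, so the total is at most
\[(b+2b^5)S+b^2\cdot\frac{2N_j}{K}\cdot3b^2\le\frac{b^8N_j}{K}=\frac{N_j}{b^2}.\]

By (i), $z_j$ is uniform and independent of $z_{j+1},\dots,z_L$. Therefore
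\[\mathrm{I}(z_j;C)\le\Ent(Z_1,\dots,Z_{j-1},\tau)\le N_j/b^2.\]
The entries of $z_j$ are independent, so
\[\sum_s\Ex[\KL(\pi_s\|U)]=\sum_s\mathrm{I}(z_j(s);C)\le\mathrm{I}(z_j;C)\le N_j/b^2.\]
Divide by $N_j$ and apply the inequalities of Pinsker and Jensen.
\end{proof}

\subsection{Redrawing the Table}

\begin{lemma}\label{gridlem}
For every $j\in[L]$ there is a good random $j$-grid.
\end{lemma}

\begin{proof}
For $j=1$ take independent uniform tables. The address is $w$, which is uniform.

Suppose we have a good random $j$-grid with $j<L$. Given $C$, draw $M$ independent tables from the conditional distribution of $z_j$. Replace $z_j$ by this list $Z_j$. We check the three conditions for the resulting $(j+1)$-grid.

For each $a$, putting $Z_j[a]$ in place of $z_j$ leaves the distribution of the $j$-grid unchanged. This gives (i). With probability one each $Z_j[a]$ produces the same record $\tau$, which gives (ii).

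For (iii), let $\hat\pi_s$ be the empirical distribution of the $M$ entries $Z_j[a](s)$. Given $C$, these are independent samples of $\pi_s$. By the Cauchy--Schwarz inequality,
\[\Ex[\Delta(\hat\pi_s,\pi_s)\mid C]\le\frac12\sum_{v\in[V]}\sqrt{\pi_s(v)/M}\le\frac12\sqrt{V/M}\le\frac1b.\]

The new address distribution $\nu'$ draws an old address from $\nu$, forms the index $s=(w_1,\dots,w_j,v_1,\dots,v_{j-1})$, and appends a sample of $\hat\pi_s$. Replacing $\nu$ by $U$ changes the result by at most $\Delta(\nu,U)$ and makes $s$ uniform. Hence
\[\Delta(\nu',U)\le\Delta(\nu,U)+\frac1{N_j}\sum_s\big(\Delta(\hat\pi_s,\pi_s)+\Delta(\pi_s,U)\big).\]
By Lemma~\ref{leaklem}, the expectation is at most $2(j-1)/b+2/b=2j/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Take a good random $L$-grid and an independent uniform point. By (i), the input it specifies has the correct distribution. The point and $C$ determine the decoder's prediction, since the record includes layer $L$. They also determine the address $s$, which is now an index of $z_L$.

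Given the point and $C$, the answer $z_L(s)$ has distribution $\pi_s$. So the conditional expectation of the probability given to the answer is at most $\max(\pi_s(0),\pi_s(1))=1/2+\Delta(\pi_s,U)$. Averaging over the point and then over $C$ bounds the expectation by
\[\frac12+\Ex\Big[\Delta(\nu,U)+\frac1{N_L}\sum_s\Delta(\pi_s,U)\Big]\le\frac12+\frac{2(L-1)}b+\frac1b\le\frac12+\frac{2L}b.\]
The bound on the loss follows from~\eqref{jensen}.
\end{proof}

\begin{corollary}\label{maincor}
Let $b$ be the largest power of two that is at most $n^{1/(16L^2)}$, and let $D=D(L,b,b^2,n)$.
\begin{enumerate}
\item Fix $L$ and let $\delta=1/(17L^2)$. For all large $n$, $\Ent(D)\le n^{1-\delta}$, and every decoder with $L$ layers and width at most $n^\delta$ has loss at least $n-n^{1-\delta}$.
\item Let $L$ and $W$ depend on $n$, with $L^2\log(2LW)=o(\log n)$. Then $\Ent(D)=o(n)$, and every decoder with at most $L$ layers and width at most $W$ has loss at least $n-o(n)$.
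\end{enumerate}
In both cases a standard transformer with $L+1$ layers and width $O(\log^3n)$ has loss at most $\Ent(D)+1/n$.
\end{corollary}

\begin{proof}
For large $n$, $b$ exceeds both $(4L)^4$ and the width. Proposition~\ref{upperprop} gives the transformer and the bound $\Ent(D)\le(L+2)n/b$. Theorem~\ref{mainthm} gives loss at least $n-6Ln/b$. Finally $L/b$ is $o(n^{-\delta})$ in the first case and $o(1)$ in the second.
\end{proof}

With $L=\lfloor(\log n)^{1/3}\rfloor$, one polynomial-time computable source defeats every transformer of constant depth and polylogarithmic width. This answers Fortnow's first question for these models.

\section{What $\Ppoly$ Misses}
\label{conseqsec}

\subsection{Loss as a Function of Depth}

One might hope for a general law saying how quickly extra layers reduce the loss. Without assumptions on the data, monotonicity is the only such law.

\begin{corollary}
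Let $1\ge a_1\ge a_2\ge\dots\ge0$. There are distributions $D_n$ on $\{0,1\}^n$ and a constant $c$ with the following property. For each fixed $L$ and any width between $c\log^3n$ and $2^{\sqrt{\log n}}$, the best loss of an $L$-layer decoder on $D_n$ is $(a_L+o(1))n$.
\end{corollary}

\begin{proof}
Let $m=\lfloor\log\log n\rfloor$ and $b=2^{\lceil\sqrt{\log n}\rceil}$. Let $n_k=\lfloor(a_k-a_{k+1})n\rfloor$ for $k<m$ and $n_m=\lfloor a_mn\rfloor$. Concatenate independent samples of $D(k,b,b^2,n_k)$ for $k\in[m]$, omitting those with $n_k<b^{16m^2}$, and pad with zeros. The omitted segments have total length $n^{o(1)}$.

The segments with $k\ge L$ have total length $(a_L+o(1))n$. They cost at least $1-o(1)$ per bit by Theorem~\ref{mainthm}, and predicting $1/2$ costs exactly 1. By Proposition~\ref{upperprop}, the same $L$-layer model can predict the other segments, and the zeros, at cost $o(1)$ per bit.
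\end{proof}

\subsection{Recognizing without Predicting}

Andrew Yao~\cite{Yao82} showed that a distribution unpredictable in $\Ppoly$ is also pseudorandom in $\Ppoly$. For transformers this fails, even when the distinguisher is much smaller than the predictor.

\begin{proposition}\label{recogprop}
A standard transformer with two layers and width $O(\log^3n)$ distinguishes $D(L,b,T,n)$ from $U$ with advantage $1-2^{-R}$.
\end{proposition}

\begin{proof}
We check the first round. Assign each pair of a stream $r$ and an index $(w,v_1,\dots,v_{L-1})$ to its own position after the first level-$L$ block. There is room, since $RN_L\le B_L\le n/2$.

The position raises a flag if the query is $w$, the lookups of stream $r$ give $v_1,\dots,v_{L-1}$, and the stated answer differs from the indexed entry of the last table. This involves $L\lambda+2$ bits whose locations depend only on the pair, so one layer suffices.

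In the second layer the last position uses a head with score $2\lceil\log n\rceil$ on flagged positions, score 0 elsewhere, and the flag as value. It obtains 0 if there is no flag and at least $1/2$ otherwise. Under $D$ no flag is raised. Under $U$ each of the $R$ answers is wrong independently with probability $1/2$.
\end{proof}

\subsection{The Timing of Reasoning}

Suppose we write $v_1,\dots,v_{L-1}$ before each answer as visible reasoning. This adds no entropy. Every bit that is not fresh is now read from a table at an index spelled out in fixed earlier positions. Two layers reach the entropy, one to fetch the index and one to fetch the bit.

Reasoning that is slightly out of date is nearly useless. For fixed $L$, take $b$ as in Corollary~\ref{maincor} but $T=\lceil\log^2n\rceil$. The entropy is then $O(n/\log n)$. An assistant may do unlimited computation on all but the last $T$ bits and hand the model $n^\delta$ bits at every step. By Theorem~\ref{mainthm} the loss is still at least $n-n^{1-\delta}$.

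\section{Threshold Circuits}
\label{tcsec}

Let $\TC$ be the class of nonuniform constant-depth, polynomial-size circuits with majority gates and negations. A $\TC$ predictor is a family of such circuits that outputs each next-bit probability in binary.

\begin{theorem}\label{tcthm}
Assume there are one-way functions secure against $\Ppoly$. The following are equivalent.
\begin{enumerate}
\item $\PT\not\subseteq\TC$.
\item For some family of distributions and some $\Ppoly$ predictor, every $\TC$ predictor has larger loss for infinitely many $n$.
\item For every $0<\gamma<1$ there is a polynomial-time computable family $D_n$, with $\Ent(D_n)\le n^\gamma$ for large $n$, such that for every $c>0$, every $\TC$ predictor has loss at least $n-n^{-c}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

So under the assumption Fortnow already makes, there is no middle ground. Either constant depth matches $\Ppoly$ on all data, or on some computable data it infinitely often saves less than one bit. Appendix~\ref{tcapp} has the proof.

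\section{Conclusions}

A transformer can be forced to treat structure as noise even when the structure is a short chain of table lookups. The effect can cover nearly the whole text, and it can vanish when we add one layer. A $\Ppoly$ predictor sees no difficulty in such data, so the best $\Ppoly$ loss can be a poor guide to what a given architecture achieves.

Our bounds are asymptotic. They need a context much longer than the width and give no numerical guarantee for today's models.

\section{Future Work}

\subsection{Stronger sources}

Theorem~\ref{mainthm} lets a decoder save $n^{1-\delta}$ bits, while Theorem~\ref{tcthm} allows less than one. Can we get the stronger bound unconditionally? Can we lower the entropy to $n^\gamma$? The second goal looks harder. A long stretch without fresh bits gives a decoder room to act like an unmasked transformer, and lower bounds for those run into open problems about circuits~\cite{CPW}.

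\subsection{Removing the one-way function}

Does Theorem~\ref{tcthm} hold with no cryptographic assumption? It would suffice to prove Lemma~\ref{avglem}, a worst-case to average-case reduction for $\PT$ against $\TC$, unconditionally.

\section*{AI Methodology Statement}

This paper, including its proofs, was written by Claude, an AI model. It has not been checked by a human referee.

\appendix
\section{Proof of Theorem~\ref{tcthm}}
\label{tcapp}

Statement 3 implies statement 2, since a computable distribution has a polynomial-time predictor with loss at most its entropy plus one. Statement 2 implies statement 1, since if circuit evaluation is in $\TC$ then every $\Ppoly$ predictor is a $\TC$ predictor. We show that statement 1 implies statement 3.

\subsection{From the Worst Case to the Average Case}

Let $f_t$ be Boolean functions on $\poly(t)$ bits, computable uniformly in time $\poly(t)$. Call the family \emph{mildly hard} if for some polynomial $q$, every $\TC$ family errs on at least a $1/q(t)$ fraction of the inputs of $f_t$ for infinitely many $t$.

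\begin{lemma}\label{avglem}
If one-way functions exist and $\PT\not\subseteq\TC$, there is a mildly hard family.
\end{lemma}

\begin{proof}
Suppose there is none. Take any language in $\PT$, with uniform NAND circuits $C_t$ on $t$ inputs. Let $S=\poly(t)$ be the number of wires, one for each input and one for each gate. We put the language in $\TC$ using Yao's garbled circuits~\cite{Yao86}, in the form given by Beaver, Micali and Rogaway~\cite{BMR}.

One-way functions give pseudorandom generators of any polynomial stretch~\cite{HILL}. Let $G$ be one from $t$ bits to $m=8S(t+1)$ bits. Cut its output into \emph{pads} $G(\kappa)[g,e,\alpha,\beta]$ of $t+1$ bits, indexed by a gate $g$, a side $e\in\{1,2\}$ and bits $\alpha,\beta$.

\emph{Evaluation.} A \emph{label} is a $t$-bit key followed by a color bit. A \emph{garbled string} consists of a label for each input wire and four $(t+1)$-bit rows $Y_g[\alpha,\beta]$ for each gate. Process the gates in order. If the wires entering $g$ have labels $(\kappa,\alpha)$ and $(\kappa',\beta)$, give $g$ the label
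\[Y_g[\alpha,\beta]\oplus G(\kappa)[g,1,\alpha,\beta]\oplus G(\kappa')[g,2,\alpha,\beta].\]
Let $E_t$ be the color of the output wire. It is a polynomial-time function defined on all strings of the right length.

\emph{Garbling.} Given $x$, choose for each wire $u$ uniform keys $\kappa_u^0,\kappa_u^1$ and a uniform bit $\rho_u$. Write $\Lambda_u(\alpha)=(\kappa_u^\alpha,\alpha)$. Input wire $u$ gets the label $\Lambda_u(x_u\oplus\rho_u)$. A gate $g$ fed by $u$ and $v$ gets the rows
\[Y_g[\alpha,\beta]=\Lambda_g\big(\rho_g\oplus\mathrm{NAND}(\alpha\oplus\rho_u,\beta\oplus\rho_v)\big)\oplus G(\kappa_u^\alpha)[g,1,\alpha,\beta]\oplus G(\kappa_v^\beta)[g,2,\alpha,\beta].\]
Call the resulting string $\hat x$. If wire $u$ has value $y_u$ on $x$, evaluation gives it the \emph{active} label $\Lambda_u(y_u\oplus\rho_u)$. So $C_t(x)=E_t(\hat x)\oplus\rho_{\mathrm{out}}$.

\emph{The string $\hat x$ is pseudorandom for every $x$.} Go through the wires in order, replacing $G$ of each inactive key by a uniform string. When we reach wire $u$, its inactive key occurs only as a seed and possibly inside the three rows of gate $u$ that evaluation does not use. Each of those rows contains a pad from an inactive key of an earlier wire. That pad is already uniform and is used nowhere else. So the three rows are uniform and independent of everything else in the string, and the security of $G$ justifies the replacement.

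At the end, all unused rows are independent and uniform. Each used row is the active label of its gate, masked by a function of earlier active labels. The active labels are independent and uniform, so the whole string is uniform.

\emph{Evaluating in constant depth.} Since $E_t$ is not mildly hard, some $\TC$ circuit $A_t$ computes it with error below $1/10$ for all large $t$. Testing whether $A_t$ agrees with $E_t$ on a string is in $\Ppoly$. So $A_t$ errs on $\hat x$ with probability at most $1/10+o(1)$, uniformly in $x$.

\emph{Garbling in constant depth.} Consider the function mapping $\kappa$ and a $\lceil\log m\rceil$-bit index to that bit of $G(\kappa)$, or to 0 if the index is out of range. It is not mildly hard either, so $\TC$ computes it with error below $1/(40Sm)$ for all large $t$. Running all indices in parallel computes $G$ on a uniform key with error at most $1/(20S)$. Garbling applies $G$ in parallel to $2S$ uniform keys, and the rest of it has constant depth. So a randomized $\TC$ circuit produces $\hat x$ with error at most $1/10$.

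Together these circuits compute $C_t(x)$ with probability at least $3/4$ for every $x$. Take the majority of $O(t)$ independent copies and fix coins that work for all $x$. This gives $\PT\subseteq\TC$, a contradiction.
\end{proof}

\subsection{From Mild Hardness to Maximal Loss}

The remaining steps are Yao's XOR lemma and the Nisan--Wigderson generator~\cite{NW}. We check that they preserve constant depth.

\begin{lemma}[Impagliazzo~\cite{Imp}]\label{hardcore}
Let $f$ be a Boolean function on $\{0,1\}^m$, let $\mathcal C$ be a class of such functions, and let $0<\rho,\eta<1$. Suppose that for every distribution $\sigma$ with $\max_y\sigma(y)\le2^{-m}/\rho$, some member of $\mathcal C$ agrees with $f$ with probability at least $1/2+\eta$ under $\sigma$. Then a majority of $\poly(1/\rho,1/\eta)$ members of $\mathcal C$ agrees with $f$ on at least a $1-\rho$ fraction of inputs.
\end{lemma}

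Let $f_t$ be mildly hard with polynomial $q$, and let $\rho=1/(2q(t))$. Let $f_t^{\oplus}$ be the XOR of $f_t$ on $2tq(t)$ independent inputs. We claim that no $\TC$ family agrees with $f_t^{\oplus}$ with probability $1/2+t^{-c}$ for all large $t$, for any constant $c$.

Suppose one does, and take any $\sigma$ as in Lemma~\ref{hardcore}. Write $U=\rho\sigma+(1-\rho)\sigma'$ and draw each input from this mixture. Except with probability $e^{-t}$, some input comes from $\sigma$. Fixing the others gives a restriction of the circuit, possibly negated, that agrees with $f_t$ under $\sigma$ with probability at least $1/2+t^{-c}-e^{-t}$. By Lemma~\ref{hardcore}, a majority of polynomially many such circuits computes $f_t$ with error at most $\rho$. This contradicts mild hardness and proves the claim.

Pad the input of $f_t^{\oplus}$ to $t^a$ bits for a constant integer $a\ge1$. We may assume $\gamma$ is rational. Given $n$, let $t=\lfloor n^{\gamma/(3a)}\rfloor$ and let $p$ be the least prime that is at least $t^a$. For large $n$ we have $p^2\le n^\gamma$, and $p^d\ge n$ for some constant $d$.

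Take the polynomials of degree less than $d$ over $\mathbb F_p$, and restrict their graphs to $t^a$ fixed arguments. This gives sets $S_1,\dots,S_n\subseteq\mathbb F_p^2$ of size $t^a$, any two of which share fewer than $d$ elements. For a uniform string $y$ of $p^2$ bits, let $D_n$ be the distribution of
\[y,\ f_t^{\oplus}(y|_{S_1}),\ \dots,\ f_t^{\oplus}(y|_{S_{n-p^2}}).\]
The seed comes first, so $D_n$ is polynomial-time computable. Its entropy is $p^2\le n^\gamma$.

Suppose a $\TC$ predictor has loss below $n-n^{-c}$ for all large $n$. By~\eqref{jensen}, it gives some bit $f_t^{\oplus}(y|_{S_i})$ expected probability above $1/2+n^{-c-1}/3$. Turn its prediction into a guess by comparing it with a random number. Fix that number and the bits of $y$ outside $S_i$ so as to preserve the advantage. Each earlier bit now depends on at most $d$ of the remaining variables.

We obtain a constant-depth circuit of size $\poly(n)$ that agrees with $f_t^{\oplus}$ with probability above $1/2+n^{-c-1}/3$. Every large $t$ arises from some $n\le\poly(t)$, so this contradicts the claim. \qed

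\end{document}
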